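# Poisson-Minibatching Is Nearly Optimal, Even Against Samplers with State and Preprocessing

Claude

*Autonomous unpublished manuscript*

## Abstract

Minibatch MCMC samples from a large graphical model while reading only a few random factors at a time. On a rapidly mixing model with $n$ variables and local maximum energy $L$, the Poisson-Gibbs method of Zhang and De Sa reads about $nL^2$ factors per sample, whatever the degree. We prove that this cost is necessary up to logarithmic factors. It remains necessary for samplers that keep arbitrary state, compute without limit, know a constant fraction of the model for free, and draw their minibatches from any polynomial-size re-encoding of it. The bound holds for almost every signed high-temperature Ising model on every regular graph of at least logarithmic degree. As a consequence, every Markov chain built from moves on boundedly many bits needs nearly $n^2$ steps to sample the high-temperature Sherrington–Kirkpatrick model, whatever auxiliary variables it uses. On continuous state spaces we show that the full product $L^2/\gamma$ is necessary, where $\gamma$ is the spectral gap of Gibbs sampling.

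## 1 Introduction

A Gibbs update on a factor graph reads every factor adjacent to a variable, which is expensive when the degree $\Delta$ is large. Minibatch methods read a random subset instead [9, 13, 20]. The Poisson-Gibbs method of Zhang and De Sa [20] reads $O(L^2)$ factors per update, preserves the target exactly, and keeps a constant fraction of the spectral gap. It is natural to ask whether a better design could read far fewer.

Zhang, Cooper and De Sa [19] proved that a quadratic batch size is necessary for exact Metropolis–Hastings tests that are *stateless* and see the given factors as black boxes. They pointed to stateful algorithms and additional assumptions as the remaining routes to a faster method. Both routes are in use. FlyMC [13] and the subsampled Zig-Zag process [5] carry state, and control-variate methods [8, 17] preprocess the model before sampling. Other lower bounds concern subsampling chains with restricted control variates [12], or a prescribed exact or noisy gradient oracle [6, 7]. These bounds all fix the way in which the model is presented.

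In this paper we prove a lower bound that goes further in two ways. First, the sampler need not be a Markov chain of any particular form. It may remember everything it reads, and its output may be approximate.

Second, the designer chooses what the minibatches are drawn from. After unlimited computation on the whole model, the designer may replace its factors by arbitrary short records with arbitrary sampling weights. The usual arguments fail here. One cannot hide a change in an unread factor, because that change may alter every record. One cannot count descriptions of the sampler, because the records have room to hold the whole model.

Our proof shows instead that a cheap sampler gives a short description of the target's covariance matrix. For this purpose, the minibatch behind one sample is worth almost $n$ independent samples. Table 1 lists the resulting bounds. Our contributions are:

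- We show that the cost of Poisson-Gibbs is optimal up to logarithms on almost every signed high-temperature Ising model, even with state and preprocessing.
- We prove a compression theorem that applies to minibatch samplers for any sub-Gaussian target.
- We derive a nearly quadratic lower bound for all local Markov chains on a model where Gibbs sampling mixes rapidly.
- We show on continuous state spaces that the dependence on the spectral gap is also optimal.

| State space | Algorithm | Reads (or steps) per sample |
|---|---|---|
| Discrete | Poisson-Gibbs | $O(nL^2\log n)$ |
| | Any capped sampler | $\Omega(nL^2/\log^5 n)$ |
| | Any sampler with $n$ sources, when $\Delta=\Theta(L^2)$ | $\Omega(nL^2/\log^5 n)$ |
| | Any local Markov chain | $\Omega(nL^2/\log^5 n)$ |
| Continuous | Poisson-Gibbs | $O(L^2\gamma^{-1}\log n)$ |
| | Any capped sampler | $\Omega(L^2\gamma^{-1}/\log^7 n)$ |

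*Table 1: Costs on the model families of Sections 2 and 3. The terms are defined in Section 1.1.*

### 1.1 Preliminaries and Definitions

A factor graph on $n$ variables defines $\pi(x)\propto\exp(\sum_\phi\phi(x))$, where $0\le\phi\le M_\phi$. Its *local maximum energy* $L$ is the largest sum of the $M_\phi$ over the factors adjacent to one variable.

Fix an integer $B\ge2$. The letters $c$ and $C$ denote positive constants that depend only on $B$, and $n$ is sufficiently large. A *minibatch sampler* for a family of models is any method of the following form.

> **Algorithm 1: Minibatch sampler with preprocessing**
>
> **Preprocess** (free of charge, sees the whole model):
> choose a bit string, called the *summary*, and distributions $\nu_1,\dots,\nu_m$ on the *records* $\{1,\dots,n^B\}$, called the *sources*.
>
> **Run** (one procedure for the whole family, given the summary):
> 1. Using everything seen so far and private randomness, choose a source $i$ or stop.
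> 2. Read an independent record from $\nu_i$ and return to step 1.
> 3. On stopping, output $X\in\mathbb R^n$.

We assume that $m$, the number of reads, and $|X|$ are at most $n^B$. The sampler is *capped* if each source has a limit, fixed before the run, on how often it is read. Its *cost* is then the sum of these limits. The order of the reads may still be adaptive. For an *uncapped* sampler, the cost is the expected number of reads.

Poisson-Gibbs has one source per variable, which returns a random adjacent factor. Importance weights and refactorizations change the sources. Control variates, sparsifiers and coresets can be stored in the summary or in deterministic sources. The summary can also hold the memory of an algorithm that has already been running, so our bounds apply to each fresh sample that such an algorithm produces.

We call the sampler *$\varepsilon$-accurate* for $\pi$ if $X$ can be coupled with $Y\sim\pi$ so that
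$$\mathbf E\big[|X-Y|\,(|X|+|Y|)\big]\le\varepsilon n. \tag{1}$$
On $\{\pm1\}^n$, total variation distance $\varepsilon/4$ is enough, and so is a coupling with expected Hamming distance $\varepsilon^2n/16$. We call $\pi$ *sub-Gaussian* if $\mathbf Ee^{\langle v,Y\rangle}\le e^{|v|^2}$ for all $v$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\mathsf H$ for entropy.

## 2 Lower Bounds for Minibatch Sampling

Fix any $\Delta$-regular graph on $n$ vertices. A *sign matrix* is a symmetric matrix $A$ with entries $\pm1$ on the edges and $0$ elsewhere. Consider the Ising model
$$\pi_A(x)\propto\exp\big(\tfrac12x^\top Jx\big),\qquad J=\frac{\beta}{\sqrt\Delta}A,\qquad x\in\{\pm1\}^n.$$
With one factor per edge, its local maximum energy is $L=2\beta\sqrt\Delta$. We assume that $L\ge1$ and $\beta\le1/16$. This covers the range $1\le L\le\sqrt\Delta/8$, including the regime $L^2\ll\Delta$ in which minibatching is useful.

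Call $A$ *admissible* if $\|A\|\le3\sqrt\Delta$. A uniformly random sign matrix fails to be admissible with probability at most $ne^{-c\Delta}$ [3]. So almost all sign matrices are admissible once $\Delta\ge C\log n$.

**Theorem 1.** *Consider any minibatch sampler whose summary has at most $cn\Delta$ bits. Put $\Lambda=1$ if it is capped, and $\Lambda=1+m\log^2n/(\beta n)$ otherwise. The admissible $A$ for which it is $c\beta$-accurate for $\pi_A$ at cost at most*
$$\frac{c\,nL^2}{\Lambda\,\log^3n\,\log^2(1/\beta)}$$
*make up at most an $e^{-cn\Delta}$ fraction of all sign matrices.*

The bound holds for almost every instance, and its allowance for the summary is optimal up to a constant, since $n\Delta/2$ bits describe the whole model. When $\Delta=\Theta(L^2)$, the parameter $\beta$ is a constant. The theorem then covers uncapped samplers with one source per variable, and it allows a small constant fraction of the output spins to be wrong.

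Known results give a matching upper bound.

**Statement 1.** *Poisson-Gibbs can be run as a capped sampler, with no summary and cost $O(nL^2\log n)$, whose output is within total variation distance $1/n$ of $\pi_A$ for every admissible $A$.*

To see how Theorem 1 is proved, suppose that a sampler has cost $T$. The covariance of $\pi_A$ is roughly $I+J$, and describing it to accuracy $c\beta$ takes about $n\Delta$ bits. Estimating it from independent runs takes about $n/\beta^2$ runs. Counting the records used in these runs gives only $T\gtrsim L^2$.

We gain the missing factor of $n$ by recombination. Draw $q$ candidates for every record that the sampler might read. Each way of choosing one candidate per record gives a valid run, so $qT$ records determine $q^T$ runs. We show that their outputs cannot concentrate near a low-dimensional subspace. They therefore estimate the covariance far better than $q$ independent runs would.

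**Theorem 2.** *Fix the run phase of a minibatch sampler, a summary, a number $T>0$, and $\varepsilon\in[\log^2n/n,\,1/2]$. Put $T^*=1+T$ if the sampler is capped, and $T^*=1+T\big(1+m\log^2n/(\varepsilon n)\big)$ otherwise. There is a set $\mathcal K$ of $n\times n$ matrices with*
$$\log|\mathcal K|\le C\,T^*\varepsilon^{-2}\log^3n\,\log^2(1/\varepsilon)$$
*and the following property. Suppose that, for some choice of sources, the sampler has cost at most $T$ and is $\varepsilon$-accurate for a sub-Gaussian distribution with covariance $\Sigma$. Then $\|\Sigma-K\|_*\le C\varepsilon n$ for some $K\in\mathcal K$.*

The proof borrows several tools. Encoding an input by a random part of its data structure is the idea of cell sampling [16]. The table of candidates resembles the supersample of Steinke and Zakynthinou [18]. We couple runs one record at a time in the manner of Marton [14], and we combine different values of $q$ as in multilevel Monte Carlo [10]. The new step is the bound on the spectrum of the recombined outputs (Lemmas 2 and 3). All proofs are in the supplementary material.

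**Application to local Markov chains.** Call a Markov chain on at most $n^B$ bits *$k$-local* if each step does two things. It draws a set of $k$ coordinates independently of the current state. It then redraws these bits from a kernel that depends only on their current values. The first $n$ bits represent the spins, and the others are auxiliary. The selection probabilities and the kernels may depend arbitrarily on $A$ and on time, and the chain need not be reversible.

**Theorem 3.** *Fix $k$, and let $c$ depend on $k$ as well. For all but a $2ne^{-c\Delta}$ fraction of sign matrices $A$, every $k$-local chain, from every starting state, needs at least*
$$\frac{c\,nL^2}{\log^3n\,\log^2(1/\beta)}$$
*steps before its first $n$ bits are $c\beta$-accurate for $\pi_A$.*

On the complete graph, $\pi_A$ is the Sherrington–Kirkpatrick model with $\pm1$ couplings at inverse temperature $\beta$. For fixed $\beta\le1/16$ the bound is $\Omega(n^2/\log^3n)$. So no local auxiliary-variable scheme can produce a sample much faster than plain Gibbs sampling performs one sweep. For comparison, the general lower bound of Hayes and Sinclair [11] is $\Omega(n\log n)$, for single-site dynamics on bounded-degree graphs.

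## 3 Lower Bounds on Continuous State Spaces

Theorem 2 does not use discreteness, so the same argument applies to Gaussian targets.

**Statement 2.** *Theorem 1 remains true with $\pi_A$ replaced by $\mathcal N(0,(I-J)^{-1})$, where $L$ still denotes $2\beta\sqrt\Delta$.*

The models considered so far have Gibbs spectral gap of order $1/n$. For a general gap $\gamma$, the guarantee of [20] multiplies the batch size $L^2$ by the relaxation time $1/\gamma$. One might hope that preprocessing could identify the slow directions and remove the second factor. In general it cannot.

**Theorem 4.** *Let $\tau$ divide $n$, and suppose that $L\ge100\log n$ and $\tau^3L^2\le n$. Put $\gamma=1/(2n\tau)$ and $\rho=\sqrt{20\log n}$. There is a family of pairwise factor graphs on $[-\rho,\rho]^n$, each with local maximum energy at most $L$ and Gibbs spectral gap at least $\gamma$, for which the following hold.*

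*(a) Poisson-Gibbs, with exact draws from its minibatch conditionals, reaches total variation distance $1/n$ on every member as a capped sampler of cost $O(L^2\gamma^{-1}\log n)$.*

*(b) Every capped sampler that reaches this distance on every member, using a summary of at most $c(n/\tau)^2$ bits, has cost at least $cL^2\gamma^{-1}/\log^7n$ on some member.*

The construction groups the variables into blocks of size $\tau$ whose means move slowly. These $n/\tau$ means follow the Gaussian of Statement 2, with local energy about $\tau L$. Sampling them therefore costs about $(n/\tau)(\tau L)^2=n\tau L^2$ reads.

## 4 Conclusion

We have shown that the cost of Poisson-Gibbs cannot be improved by more than logarithmic factors through state, auxiliary variables, or a better encoding of the model. The reason is that recombining a few minibatches reveals much more about the target than the samples they were drawn to produce.

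Some limit on the length of a record is needed, since a record of $n$ bits could itself be a sample. For capped samplers with records of $w\ge\log n$ bits, the same proof loses a factor $(w/\log n)^2$.

Our bounds leave three things open. The powers of $\log n$ are not tight. When $\Delta\gg L^2$, we require accuracy $c\beta$ rather than a constant. Finally, the bound for uncapped samplers weakens as the number of sources grows. With polynomially many sources, such a sampler is a general cell-probe data structure. A bound of $n^{1+\Omega(1)}$ for Gaussians in that model would give a matrix–vector lower bound exceeding the length of the query, which is a long-standing barrier [15].

---

# Supplementary Material

## A Proof of Statement 1

Let $P_G$ be the Gibbs kernel, and let $P$ be the Poisson-Gibbs kernel with minibatch parameter $\lambda=4L^2$. The proof of Theorem 1 in [20] shows that $P$ is reversible and that
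$$P\ge e^{-4L^2/\lambda}P_G=e^{-1}P_G \tag{2}$$
as kernels. An update of variable $i$ reads a Poisson number of adjacent factors, with mean at most $\lambda+L\le5L^2$. They are drawn independently with probabilities proportional to $M_\phi$. We take this distribution as source $i$.

By [1, Theorem 12], Gibbs sampling on an Ising model with positive semidefinite interaction matrix $J'$ has modified log-Sobolev constant at least $(1-\|J'\|)/n$. Take $J'=J+3\beta I$, which defines the same model and has norm at most $3/8$. By (2), the constant of $P$ is at least $c/n$.

Run $P$ from a fixed state for a Poisson number of steps with mean $Cn\log n$. The initial relative entropy is $O(n)$, so Pinsker's inequality gives total variation distance at most $1/(2n)$. By Poisson tail bounds, with probability at least $1-1/(2n)$ every variable is updated $O(\log n)$ times and every source is read $O(L^2\log n)$ times. Impose these caps, and output a fixed state if one would be exceeded. ∎

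## B Proof of Theorem 2

Fix sources for which the sampler has cost at most $T$ and is $\varepsilon$-accurate for a sub-Gaussian $\pi$. Draw $n^B$ records from each source in advance, to be read in order. This gives independent records $Z=(Z_1,\dots,Z_N)$ with $N\le n^{2B}$. Write $\mu_t$ for the law of $Z_t$.

The output $X$ is a function of $Z$ and private randomness. Generate $Y\sim\pi$ from $X$, using fresh randomness and the coupling in (1). Then
$$\mathbf E|X-Y|^2\le\varepsilon n,\qquad\|\mathbf EXX^\top-\Sigma\|_*\le\varepsilon n,\qquad\mathbf E|X|^2\le3n. \tag{3}$$
The second bound uses $\|XX^\top-YY^\top\|_*\le|X-Y|(|X|+|Y|)$. The third follows because a sub-Gaussian law has mean zero and $\Sigma\preceq2I$.

A *table of width $q$* is an $N\times q$ array $S$ of independent entries, those in row $t$ having law $\mu_t$. We may generate $Z$ by setting $Z_t=S_{t,\sigma_t}$, where $\sigma$ is uniform on $\{1,\dots,q\}^N$ and independent of $S$. Given $Z$, the pair $(X,Y)$ is then independent of $(S,\sigma)$.

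### B.1 Choosing between two candidates

A nearly uniform column can almost always be obtained by a nearly fair choice between two random columns.

**Lemma 1.** *Let $p$ be a distribution on $\{1,\dots,q\}$, where $q\ge2$, with relative entropy $d$ from the uniform distribution. Let $(z_1,z_2)$ be a uniform ordered pair of distinct elements. From this pair and fresh randomness one can generate $\xi\in\{1,2\}$ and $z\sim p$ such that*
$$\mathbf P(z\ne z_\xi)\le10d,\qquad\mathbf E\log\big(2\,\mathbf P(\xi\mid z_1,z_2)\big)\le20d.$$

*Proof.* Write $\mathbf E_u$ for the uniform average. Put $f=qp$ and $\psi(t)=t\log t-t+1$, so that $d=\mathbf E_u\psi(f)$. For $|t-1|\le1/4$ we have $\psi(t)\ge\frac25(t-1)^2$. By convexity, $\psi(t)\ge|t-1|/10$ for all other $t\ge0$.

Let $g_0$ be $f-1$ clipped to $[-1/4,1/4]$. The two bounds give
$$g_0^2+|f-1-g_0|\le10\,\psi(f).$$
Put $g=g_0-\mathbf E_ug_0$, so that $\mathbf E_ug^2\le10d$. Since $\mathbf E_u(f-1)=0$, the distribution $p'=(1+g)/q$ satisfies
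$$\|p-p'\|_{TV}=\tfrac12\mathbf E_u|f-1-g|\le\mathbf E_u|f-1-g_0|\le10d.$$

Choose $\xi=1$ with probability
$$\frac12+\frac{q-1}{2q}\big(g(z_1)-g(z_2)\big).$$
The average of $g$ over the elements other than $v$ is $-g(v)/(q-1)$. Hence $\mathbf P(z_\xi=v)=\frac2q\big(\frac12+\frac12g(v)\big)=p'(v)$. Obtain $z$ from $z_\xi$ by a maximal coupling of $p'$ and $p$. This proves the first bound.

A coin of bias $\frac12+t$ has relative entropy at most $4t^2$ from a fair coin. Also $\mathbf E(g(z_1)-g(z_2))^2=\frac{2q}{q-1}\mathbf E_ug^2$. The second expectation is therefore at most $2\mathbf E_ug^2\le20d$. ∎

### B.2 The table and a short message say little about the output

**Lemma 2.** *Let $S$ have even width $q\le2n$. Let $W$ be any random variable with finitely many values, defined on the same probability space. Then*
$$\mathbf E\big|\mathbf E[Y\mid S,W]\big|^2\le C\Big(\frac nq+1+\mathsf H(W\mid S)\log n\Big).$$

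*Proof.* Put $r=\mathsf H(W\mid S)$ and $j=q/2$. We build $j$ copies of $Y$ that share $(S,W)$, and show that their joint law is close in relative entropy to that of independent copies.

*The coupled law $\mathbb P$.* Draw $(S,W)$. Independently, draw a uniform permutation $\varpi_t$ of the columns for each row $t$. In row $t$, give copy $a$ the pair of columns $(\varpi_t(2a-1),\varpi_t(2a))$. Different copies receive disjoint pairs.

Given $(S,W,\varpi)$, generate the copies independently, one row at a time. In row $t$ of copy $a$, apply Lemma 1 to that copy's pair and to
$$p=\operatorname{Law}(\sigma_t\mid S,W,\ \sigma_{<t}=\sigma^a_{<t}).$$
This produces a choice $\xi_t^a$ and a column $\sigma_t^a$. Let $\zeta_t^a=1$ if $\sigma_t^a$ differs from the member of the pair selected by $\xi^a_t$, and let $\zeta_t^a=0$ otherwise. Put $Z^a_t=S_{t,\sigma^a_t}$. After the last row, draw $Y^a$ from $\operatorname{Law}(Y\mid S,W,\sigma=\sigma^a)$.

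The pair in row $t$ is independent of $(S,W)$ and of the earlier rows of the copy. So $(S,W,\sigma^a,Y^a)$ has the law of $(S,W,\sigma,Y)$ for each $a$. With $\bar Y=\frac1j\sum_aY^a$, Jensen's inequality gives
$$\mathbf E\big|\mathbf E[Y\mid S,W]\big|^2\le\mathbf E_{\mathbb P}|\bar Y|^2. \tag{4}$$

*The reference law $\mathbb Q$.* Draw $(S,W,\varpi)$ as before. Independently for all $a$ and $t$, let $\xi^a_t$ be a fair choice, and let $\zeta^a_t=1$ with probability $\eta=1/(N+1)$.

- If $\zeta^a_t=0$, let $\sigma^a_t$ be the selected member of the pair, and put $Z^a_t=S_{t,\sigma^a_t}$.
- If $\zeta^a_t=1$, let $\sigma^a_t$ be uniform, and draw $Z^a_t$ afresh from $\mu_t$.

Finally draw each $Y^a$ from $\operatorname{Law}(Y\mid Z=Z^a)$.

Under $\mathbb Q$, each $Z^a_t$ is either fresh or an entry of $S$. The positions of these entries are distinct and independent of $S$. Hence $Y^1,\dots,Y^j$ are independent with law $\pi$, and $\sqrt j\,\bar Y$ is sub-Gaussian. For an independent standard Gaussian vector $G$,
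$$\mathbf E_{\mathbb Q}\,e^{j|\bar Y|^2/8}=\mathbf E\,e^{\langle G/2,\sqrt j\,\bar Y\rangle}\le\mathbf E\,e^{|G|^2/4}=2^{n/2}.$$
The Donsker–Varadhan inequality now gives
$$\mathbf E_{\mathbb P}|\bar Y|^2\le\frac8j\big(\mathrm{KL}(\mathbb P\|\mathbb Q)+n\big). \tag{5}$$

*The relative entropy.* Under both laws the copies are independent given $(S,W,\varpi)$. So $\mathrm{KL}(\mathbb P\|\mathbb Q)$ is a sum over the copies. Fix one copy and drop its superscript.

Let $d_t$ be the relative entropy of the distribution $p$ used in row $t$. By the chain rule,
$$\sum_t\mathbf Ed_t=I(\sigma;W\mid S)\le r.$$
Given the past and $(S,W,\varpi)$, the $\mathbb P$-probability of the realized tuple $(\xi_t,\zeta_t,\sigma_t,Z_t)$ is at most that of $\xi_t$ alone. Its $\mathbb Q$-probability is $(1-\eta)/2$ if $\zeta_t=0$, and $\eta\,\mu_t(Z_t)/(2q)$ if $\zeta_t=1$. By Lemma 1, row $t$ contributes at most
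$$20\,\mathbf Ed_t+\log\frac1{1-\eta}+\mathbf E\Big[\zeta_t\log\frac q{\eta\,\mu_t(Z_t)}\Big].$$

The middle terms sum to $N\log(1+1/N)\le1$. For the last term, use $\mathbf E\zeta_t\le10\,\mathbf Ed_t$ and
$$\log\frac1{\mu_t(Z_t)}\le3B\log n+\frac{n^{-3B}}{\mu_t(Z_t)}.$$
Under $\mathbb P$ the record $Z_t$ has law $\mu_t$, so $\mathbf E[1/\mu_t(Z_t)]\le n^B$. All the rows together therefore contribute at most $2+Cr\log n$.

Since $\operatorname{Law}(Y\mid Z)=\operatorname{Law}(Y\mid S,\sigma)$, the final draw of $Y$ contributes $I(Y;W\mid S,\sigma)\le r$. Thus $\mathrm{KL}(\mathbb P\|\mathbb Q)\le j(2+Cr\log n)$. Combining this with (4) and (5) proves the lemma. ∎

### B.3 The spectrum of the recombined outputs

We first record coarsely which rows a run uses. Put $h=\varepsilon n/\log^2n\ge1$. For a capped sampler, let $b_i$ be one more than the cap of source $i$. For an uncapped sampler, let $b_i=\lceil T/h\rceil$.

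If the run reads source $i$ exactly $T_i$ times, define its *usage vector* $o$ by $o_i=\lfloor T_i/b_i\rfloor$. Let $U(o)$ consist of the first $\min\{(o_i+1)b_i-1,\ n^B\}$ rows belonging to each source $i$. The run reads only rows in $U(o)$.

In the capped case, $o=0$ and $|U(o)|\le T$. In the uncapped case, $\mathbf E\sum_io_i\le h$ and $\mathbf E|U(o)|\le T+mT/h$. We can encode $o$ by listing each source $i$ exactly $o_i$ times and then writing a stop symbol. In both cases, therefore,
$$1+\mathbf E|U(o)|\le T^*,\qquad\mathsf H(o)\le(h+1)\log(m+1)\le\frac{C\varepsilon n}{\log n}. \tag{6}$$

For a symmetric matrix, let $(\cdot)_+$ denote its positive part.

**Lemma 3.** *There is a number $\kappa=C\log^2n$, depending only on $n$ and $B$, with the following property. If $S$ has even width $q\le2/\varepsilon$, then $\Gamma=\mathbf E[XX^\top\mid S,o]$ satisfies*
$$\mathbf E\operatorname{tr}(\Gamma-\kappa I)_+\le Cn/q.$$

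*Proof.* Let $\lambda_1,\dots,\lambda_u$ be the eigenvalues of $\Gamma$ that exceed $\kappa$, and let $e_1,\dots,e_u$ be corresponding orthonormal eigenvectors. All of these, including $u$, are functions of $(S,o)$.

Let $W$ consist of $o$ and the nearest integers to $\langle e_1,X\rangle,\dots,\langle e_u,X\rangle$. Since $|X|\le n^B$,
$$\mathsf H(W\mid S)\le\mathsf H(o)+C\log n\cdot\mathbf Eu.$$
Given $(S,W)$, each $\langle e_i,X\rangle$ lies in an interval of length one, so its conditional variance is at most $1/4$. Using (3), we obtain
$$\mathbf E\sum_{i\le u}\lambda_i=\mathbf E\sum_{i\le u}\langle e_i,X\rangle^2\le\mathbf E\big|\mathbf E[X\mid S,W]\big|^2+\frac{\mathbf Eu}4\le2\,\mathbf E\big|\mathbf E[Y\mid S,W]\big|^2+2\varepsilon n+\frac{\mathbf Eu}4.$$
By Lemma 2 and (6), the right side is at most $C(n/q+\varepsilon n)+C_0\log^2n\cdot\mathbf Eu$, where $C_0\ge2$ does not depend on $\kappa$. Take $\kappa=C_0\log^2n$, subtract $\kappa\,\mathbf Eu$ from both sides, and use $\varepsilon\le2/q$. ∎

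### B.4 A multilevel description of the covariance

Let $\ell=\lceil\log_2(1/\varepsilon)\rceil$, so that $1/\varepsilon\le2^\ell\le2/\varepsilon$. Draw a table $S^\ell$ of width $2^\ell$. For $k=\ell,\dots,1$, form $S^{k-1}$ by keeping the left or right half of each row of $S^k$, according to independent fair coins. Run the sampler on $Z=S^0$. Each $S^k$ is a table of width $2^k$, from which the remaining coins select $Z$ uniformly.

Let $\mathcal G_k$ be the $\sigma$-field generated by $(o,S^k,\dots,S^\ell)$, so that $\mathcal G_0\supseteq\mathcal G_1\supseteq\dots\supseteq\mathcal G_\ell$. Let $D_k$ consist of $o$ and the rows of $S^k$ that lie in $U(o)$. We use the following observation.

> (★) The conditional law of $(X,D_0,\dots,D_k)$ given $\mathcal G_k$ is a function of $D_k$ alone. This function does not depend on the sources.

To see this, condition on $S^k,\dots,S^\ell$. What remains random is the last $k$ coins of each row and the sampler's private randomness, and their law is fixed. The usage vector equals a given $o$ exactly when the sampler, supplied with the rows in $U(o)$, stops without requesting any other row and has usage vector $o$. This event is determined by those rows of $S^k$, their coins, and the private randomness. On this event, the same data determine $X$ and $D_0,\dots,D_k$. This proves (★).

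In particular, $\Gamma_k=\mathbf E[XX^\top\mid\mathcal G_k]$ equals $\mathbf E[XX^\top\mid S^k,o]$, so Lemma 3 applies to it when $k\ge1$. Put $R_0=\Gamma_0$, and for $1\le k\le\ell$ define
$$\bar R_k=\mathbf E[R_{k-1}\mid\mathcal G_k],\qquad R_k=(\bar R_k-\kappa I)_+,\qquad F_k=\bar R_k-R_k.$$
By (★) and induction, $R_k$ and $F_k$ are functions of $D_k$ that do not depend on the sources. Taking expectations and telescoping gives
$$\mathbf EXX^\top=\sum_{k=1}^\ell\mathbf EF_k+\mathbf ER_\ell. \tag{7}$$

By induction, $0\preceq R_k\preceq\bar R_k\preceq\Gamma_k$ for $k\ge1$. Eigenvalues are monotone in this order, so $\operatorname{tr}R_k\le\operatorname{tr}(\Gamma_k-\kappa I)_+$. Lemma 3, together with (3) for $k=0$, gives
$$\mathbf E\operatorname{tr}R_k\le Cn2^{-k}\qquad(0\le k\le\ell). \tag{8}$$
Since $0\preceq F_k\preceq\kappa I$ and $F_k\preceq\bar R_k$, it follows that
$$\mathbf E\|F_k\|_F^2\le\kappa\,\mathbf E\operatorname{tr}R_{k-1}\le C\kappa n2^{-k}. \tag{9}$$

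For each $k$, draw $j_k=\lceil\ell\kappa/(2^k\varepsilon^2)\rceil$ copies of $D_k$, all independent of one another. The number inside the ceiling is at least $1$, so rounding at most doubles it. Average the corresponding values of $F_k$, and let $K$ be the sum of these $\ell$ averages. By (9),
$$\mathbf E\Big\|K-\sum_k\mathbf EF_k\Big\|_F^2\le\sum_k\frac{C\kappa n2^{-k}}{j_k}\le C\varepsilon^2n.$$

Write each copy of $D_k$ as the code for $o$ followed by its $2^k|U(o)|$ table entries. This string is self-delimiting and uses an alphabet of at most $3n^B$ symbols. Because $\sum_io_i\le|U(o)|$, its expected length is at most $2^{k+1}T^*$ by (6). So $K$ can be decoded, without knowledge of the sources, from a string of expected length at most
$$\sum_kj_k2^{k+1}T^*\le4\ell^2\kappa T^*/\varepsilon^2.$$

Let $\mathcal K$ be the set of all matrices decoded from strings of length at most $12\ell^2\kappa T^*/\varepsilon^2$. It does not depend on the sources, and it has the size claimed in the theorem.

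By Markov's inequality, some outcome has both its length and its squared error at most three times their expectations. For that outcome, $K\in\mathcal K$. Using $\|\cdot\|_*\le\sqrt n\,\|\cdot\|_F$ with (3), (7) and (8), we conclude that
$$\|\Sigma-K\|_*\le\varepsilon n+Cn2^{-\ell}+\sqrt n\cdot C\varepsilon\sqrt n\le C\varepsilon n.$$
This proves Theorem 2. ∎

## C Proofs of Theorem 1 and Statement 2

### C.1 Properties of the two models

**Lemma 4.** *Let $A$ be admissible. Both $\pi_A$ and $\mathcal N(0,(I-J)^{-1})$ are sub-Gaussian, and in either case the covariance $\Sigma_A$ satisfies*
$$\|\Sigma_A-I\|\le13\beta,\qquad\langle A,\Sigma_A\rangle\ge\beta n\sqrt\Delta/8.$$

*Proof.* We have $\|J\|\le3\beta\le3/16$. For the Gaussian, the first two claims follow at once. Since $\operatorname{tr}A=0$,
$$\langle A,\Sigma_A\rangle=\frac\beta{\sqrt\Delta}\operatorname{tr}\big(A^2(I-J)^{-1}\big)\ge\frac{16}{19}\beta n\sqrt\Delta.$$

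For the Ising model we use the Hubbard–Stratonovich decomposition, as in [4]. Put $J'=J+4\beta I$, so that $\beta I\preceq J'\preceq7\beta I$. Given $x\sim\pi_A$, draw $y\sim\mathcal N(J'x,J')$. Given $y$, the spins are independent with means $\tanh y_i$.

The density of $y$ is proportional to $\exp(-\frac12y^\top J'^{-1}y)\prod_i\cosh y_i$. It is even, and it is strongly log-concave with parameter $1/(7\beta)-1\ge1/(13\beta)$. The function $\langle v,\tanh y\rangle$ has mean zero and is $|v|$-Lipschitz. The Bakry–Émery criterion and Herbst's argument therefore give
$$\operatorname{Cov}(\tanh y)\preceq13\beta I,\qquad\mathbf Ee^{\langle v,\tanh y\rangle}\le e^{13\beta|v|^2/2}\le e^{|v|^2/2}.$$
Hoeffding's lemma, applied given $y$, now shows that $\pi_A$ is sub-Gaussian. Moreover,
$$\Sigma_A-I=\operatorname{Cov}(\tanh y)-\operatorname{diag}(\mathbf E\tanh^2y_i).$$
Both matrices on the right lie between $0$ and $13\beta I$, so $\|\Sigma_A-I\|\le13\beta$.

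For the last claim, let $\mathcal Z$ be the uniform average of $e^{x^\top Jx/2}$. Then
$$\tfrac12\langle J,\Sigma_A\rangle=\log\mathcal Z+\mathrm{KL}(\pi_A\|\mathrm{uniform})\ge\log\mathcal Z.$$
Split the vertices into sets $V_1$ and $V_2$ with at least $n\Delta/4$ edges between them. Consider the following trial law. The spins in $V_1$ are uniform. Given these, the spins $i\in V_2$ are independent with means $t_i=\tanh h_i$, where $h_i=\sum_{j\in V_1}J_{ij}x_j$. The Gibbs variational principle gives
$$\log\mathcal Z\ge\mathbf E\Big[\sum_{i\in V_2}\log\cosh h_i+\tfrac12t^\top J_{V_2V_2}t\Big]\ge\frac34\sum_{i\in V_2}\mathbf E\log\cosh h_i,$$
where we used $\frac12\tanh^2h\le\log\cosh h$ and $\|J\|\le1/4$.

Now $\log\cosh h\ge h^2/2-h^4/12$. Also $\mathbf Eh_i^4\le3(\mathbf Eh_i^2)^2$ and $\mathbf Eh_i^2\le\beta^2$. Hence $\mathbf E\log\cosh h_i\ge\mathbf Eh_i^2/3$. Since $\sum_{i\in V_2}\mathbf Eh_i^2\ge\beta^2n/4$, we obtain $\log\mathcal Z\ge\beta^2n/16$. Therefore $\langle A,\Sigma_A\rangle\ge\beta n\sqrt\Delta/8$. ∎

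### C.2 Counting sign matrices

Let $C_1\ge1$ be the constant in the error bound of Theorem 2, and put $\varepsilon=\beta/(96C_1)$. Since $\beta\ge1/(2\sqrt n)$, this lies in the range allowed there.

Fix a matrix $K$. Suppose that two admissible matrices $A_0$ and $A$ both have covariance within $C_1\varepsilon n$ of $K$ in nuclear norm. By Lemma 4 and $\operatorname{tr}A=0$,
$$\langle A,\Sigma_{A_0}-I\rangle\ge\langle A,\Sigma_A\rangle-3\sqrt\Delta\cdot2C_1\varepsilon n\ge\beta n\sqrt\Delta/16.$$
Keep $A_0$ fixed. We have $\|\Sigma_{A_0}-I\|_F^2\le169\beta^2n$. By Hoeffding's inequality, a uniformly random sign matrix $A$ satisfies the displayed lower bound with probability at most
$$\exp\Big(-\frac{(\beta n\sqrt\Delta/16)^2}{4\cdot169\beta^2n}\Big)=e^{-c_1n\Delta},$$
where $c_1>0$ is absolute. So each $K$ accounts for at most this fraction of the sign matrices.

Let $T$ be the cost bound in Theorem 1, with $c\le1/(96C_1)$. Apply Theorem 2 to each of the at most $2^{cn\Delta+1}$ summaries. We have $T^*\le1+C\Lambda T$, $L^2/\beta^2=4\Delta$ and $\beta^{-2}\le4\Delta$. Each summary therefore gives a set $\mathcal K$ with
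$$\log|\mathcal K|\le C\Delta\log^5n+C\,c\,n\Delta,$$
where $C$ does not depend on $c$.

Every admissible $A$ on which the sampler succeeds has covariance within $C_1\varepsilon n$ of a member of one of these sets. The fraction of such $A$ is thus at most
$$2^{cn\Delta+1}\exp\big(C\Delta\log^5n+C\,c\,n\Delta-c_1n\Delta\big).$$
For small $c$ and large $n$, this is at most $e^{-cn\Delta}$. The argument used only Lemma 4, so it proves both Theorem 1 and Statement 2. ∎

## D Proof of Theorem 3

Every Markov kernel on $\{0,1\}^k$ is a mixture of deterministic maps. So step $t$ of a $k$-local chain applies a random map to a random set of $k$ coordinates, and these choices are independent across steps.

Let source $t$ return the set, the map, and the values of those $k$ coordinates in the starting state. There are at most $n^{Bk}2^{k2^k}2^k\le n^{Bk+1}$ possible records. Give each source a cap of one. Let the summary be the first $n$ bits of the starting state. Its length is allowed by Theorem 1 unless $\Delta$ is bounded by a constant, in which case Theorem 3 is vacuous.

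The run phase applies the maps in order. It takes the starting value of each coordinate from the first record that mentions it, or from the summary, and it outputs the first $n$ bits as spins. This single procedure simulates every $k$-local chain from every starting state, at a cost equal to the number of steps. Shorter runs can be padded with identity maps.

For each $A$ that has a chain violating the claimed bound, let the preprocessing phase choose such a chain. Theorem 1, with $Bk+1$ in place of $B$, shows that the admissible matrices of this kind have fraction at most $e^{-cn\Delta}$. The inadmissible ones have fraction at most $ne^{-c\Delta}$. ∎

## E Proof of Theorem 4

### E.1 The family

Divide the variables into $n_0=n/\tau$ blocks of size $\tau$, and note that $n_0\ge n^{2/3}$. Let $y\in\mathbb R^{n_0}$ be the vector of block means, and let $a(i)$ be the block containing $i$. Put $\theta=\tau L/(4\rho^2n_0)$. For each admissible sign matrix $A$ of the complete graph on $n_0$ vertices, define $H$ by
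$$x^\top Hx=\sum_i(x_i-y_{a(i)})^2+y^\top(I-\theta A)y.$$
The model is $\pi(x)\propto\exp(-\frac12x^\top Hx)$ on $[-\rho,\rho]^n$.

In the notation of Section 2, the matrix $\theta A$ has $\beta=\theta\sqrt{n_0-1}$. The assumptions $L\ge5\rho^2$ and $\tau^3L^2\le n$ give
$$\frac1{2\sqrt{n_0-1}}\le\beta\le\frac1{4\rho^2}\le\frac1{16}.$$

Take one factor for each monomial of $-\frac12x^\top Hx$, shifted to be nonnegative. We have $H_{ii}=1-1/\tau+1/\tau^2\le1$. The absolute values of the other entries in row $i$ sum to at most $1+\theta n_0/\tau$. So the local maximum energy is at most
$$\rho^2/2+2\rho^2(1+\theta n_0/\tau)=5\rho^2/2+L/2\le L.$$

### E.2 The spectral gap and the upper bound

The matrix $H$ is the identity on vectors whose block means vanish. On vectors that are constant on blocks, its eigenvalues are at least $1/(2\tau)$. Hence $H\succeq I/(2\tau)$.

We use the following result of Ascolani, Lavenant and Zanella [2]. Suppose that $\pi\propto\exp(-V(x)-\sum_iw_i(x_i))$, where the $w_i$ are convex, and $V$ is $\alpha$-strongly convex and $1$-smooth in each coordinate. Then for every law $\mu$,
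$$\frac1n\sum_i\mathrm{KL}(\mu_{-i}\|\pi_{-i})\le\Big(1-\frac\alpha n\Big)\mathrm{KL}(\mu\|\pi), \tag{10}$$
where the subscript $-i$ denotes the marginal without coordinate $i$.

Apply this with $V=\frac12x^\top Hx$, $\alpha=1/(2\tau)$ and $w_i(x_i)=s(|x_i|-\rho)_+^2$, and let $s\to\infty$. For $\mu$ supported on the box, the right side converges and the left side is lower semicontinuous. So (10) holds for our model, with $\alpha/n=\gamma$.

Linearizing (10) at $\mu=\pi$ shows that the Gibbs spectral gap is at least $\gamma$. By convexity, (10) also shows that $P_G$ contracts relative entropy by the factor $1-\gamma$.

By (2), $P$ is a mixture of $P_G$, with weight $e^{-1}$, and another kernel that preserves $\pi$. So $P$ contracts relative entropy by the factor $1-\gamma/e$. The uniform law on the box has relative entropy at most $nL$, so $O(\gamma^{-1}\log n)$ steps reach total variation distance $1/(2n)$. As in Section A, each source can be capped at $O(\tau L^2\log n)$ reads. This proves (a).

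### E.3 The lower bound

Under the untruncated Gaussian $\mathcal N(0,H^{-1})$, the block means have law $\mathcal N(0,(I-\theta A)^{-1})$, and each coordinate has variance at most $5/2$. This Gaussian therefore leaves the box with probability at most $2ne^{-\rho^2/5}=2n^{-3}$.

Take a sampler as in (b). Project its output onto the box, and let $X$ be the vector of block means. Then $|X|^2\le\rho^2n_0$, and $X$ can be coupled with the Gaussian block means $Y$ so that $\mathbf P(X\ne Y)\le2/n$. When the Gaussian lies in the box, we also have $|Y|^2\le\rho^2n_0$. Applying the Cauchy–Schwarz inequality on the remaining event gives
$$\mathbf E\big[|X-Y|(|X|+|Y|)\big]\le C\rho^2n_0/n\le c\beta n_0.$$

We have obtained a $c\beta$-accurate capped sampler for the Gaussian of Statement 2 in dimension $n_0$, with $2B$ in place of $B$. It succeeds on every admissible $A$, and hence on at least half of all sign matrices. By Statement 2, its cost on some member is at least
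$$\frac{c\,\beta^2n_0^2}{\log^5n}\ge\frac{c\,\theta^2n_0^3}{\log^5n}\ge\frac{c\,n\tau L^2}{\rho^4\log^5n}\ge\frac{c\,L^2}{\gamma\log^7n}.$$
This proves (b). ∎
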